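# Learning Shared Representations from a Random Start without Sample Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study FedRep, also known as AltGDmin, for $n$ linear regression tasks whose parameters lie in an unknown $k$-dimensional subspace of $\mathbb R^d$. The algorithm alternates a least-squares fit for each task with a gradient step on the shared embedding. When each task has $m\ll d$ samples, existing analyses need a spectral initialization and new samples in every round. We show that neither is necessary. Started from a uniformly random embedding and run on one fixed dataset, the algorithm reaches the parametric error rate, up to logarithmic and conditioning factors, in polylogarithmically many rounds. Without label noise it converges linearly to the exact parameters. The result allows any rank and condition number, task-dependent sub-Gaussian features, and embeddings wider than the true rank. For fixed rank and condition number, $m=\widetilde O(1)$ and $nm=\widetilde O(d)$ suffice. The proof rests on a convergence theorem for the noisy power method in which the noise is a Lipschitz function of the iterate. Such noise may be far larger than the initial overlap with the target subspace.

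## 1 Introduction

Many learning problems consist of a large number of related tasks, each with too little data to be solved alone. A common remedy is to train one embedding for all tasks and a small head for each. The basic model is linear: task $i$ has parameter $\theta_i\in\mathbb R^d$, and all parameters lie in the column space of an unknown $U^*\in\mathbb R^{d\times k}$. In signal processing, the same model is called low-rank column-wise sensing.

A standard algorithm fits every head by least squares, takes a gradient step on the embedding, and orthonormalizes. It was proposed as FedRep in [CHMS21] and as AltGDmin in [NV23]. Its simplest implementation starts at random and uses the same data in every round. The theory covers a different procedure, which starts near $U^*$ and discards its samples after each round. Removing this sample splitting is left open in [NV23].

There are two obstacles. First, a random embedding has overlap of order $d^{-1/2}$ with $U^*$. This is much smaller than the sampling error of the gradient, so a bound on the size of that error cannot show progress. Second, uniform convergence fails. Since $m<d$, every task has embeddings that make its least-squares problem singular. Leave-one-out arguments usually exclude such points, but they rely on stable dynamics, and a random start lies in an unstable region.

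In this work we resolve both difficulties and analyze the unmodified algorithm.

### 1.1 Contributions

**Global convergence on a fixed dataset:** FedRep converges from a uniformly random embedding with no resampling, regularization or injected noise (Theorem 7). The sample requirement is optimal in $n$ and $d$ up to logarithms. It does not depend on the target accuracy, so a finite noiseless dataset gives exact recovery.

**Unknown rank and noisy labels:** The embedding may have any width $r\ge k$. For well-conditioned tasks of comparable norms, $\widetilde O((n+d)k^5)$ samples suffice when $r=k$, and $\widetilde O((n+d)k^3)$ suffice when $r=2k$. The latter improves to $\widetilde O((n+d)k^2)$ when the tasks cover their subspace evenly. With noise variance $\sigma^2=O(k)$, the statistical error is $\widetilde O(\sigma^2k(n+d)/(nm))$.

**A power method with Lipschitz noise:** We prove a general theorem for power iterations whose noise is a Lipschitz function of the current subspace (Theorem 10). The allowed noise level depends on $d$ only logarithmically. The classical analysis [HP14] instead requires the noise along the target subspace to scale as $d^{-1/2}$.

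### 1.2 Related Work

**Shared linear representations:** Statistical rates are known for empirical risk minimization [DHK+21], moment methods [TJJ21] and trace-norm regularization [BKF22]. The guarantees for alternating methods with few samples per task [CHMS21, TJNO21, NV23, Vas24] use a warm start and fresh data. A first-order method for the regime with more features than tasks is given in [DDF26]. First-order ANIL with a wide embedding is analyzed in [YBF24] for infinitely many tasks. For the streaming algorithm GROUSE, [ZB16] proves expected one-step improvement from undersampled data. To our knowledge, no earlier result covers FedRep from a random start when $m\ll d$.

**Random initialization:** Gradient descent can need exponential time to pass a sequence of saddle points [DJL+17]. Fast convergence is known for phase retrieval [CCFM19], for rank-one alternating least squares [LS23], and for matrix sensing from a small initialization [SS21]. A small initialization makes the early dynamics linear. This is unavailable here because the iterates are orthonormal.

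**Decoupling techniques:** Our reflection argument is related to the random-sign sequences of [CCFM19], although we reflect the initialization and keep the data fixed. To control individual tasks, we combine leave-one-out sequences [MWCC20] with the description-length argument of adaptive data analysis [DFH+15]. Auxiliary sequences indexed by a net also appear in [SZ25].

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_k(\cdot)$ for the $k$-th largest singular value. Lipschitz constants always refer to the Frobenius norm. Let $\mathrm{St}$ be the set of $d\times r$ matrices with orthonormal columns, where $k\le r<d$.

Task $i\in[n]$ has a design matrix $X_i\in\mathbb R^{m\times d}$ with rows $x_{ij}$, and labels $y_i\in\mathbb R^m$. For $U\in\mathrm{St}$, its head $v_i(U)$ is the minimum-norm minimizer of $\|y_i-X_iUv\|$. The excess risk is
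$$\mathcal E(U)=\frac1n\sum_{i=1}^n\|Uv_i(U)-\theta_i\|^2 .$$
The task covariance, the population loss and the population descent direction are
$$\Sigma=\frac1n\sum_{i=1}^n\theta_i\theta_i^\top,\qquad F(U)=\operatorname{tr}\big((I-UU^\top)\Sigma\big),\qquad G(U)=(I-UU^\top)\Sigma U .$$

**Definition 1.** A set $\mathcal U\subseteq\mathbb R^{d\times r}$ is **invariant** if $UO\in\mathcal U$ for all $U\in\mathcal U$ and all orthogonal $O\in\mathbb R^{r\times r}$. A map $f$ on such a set is **equivariant** if $f(UO)=f(U)O$.

## 3 FedRep from a Random Start

### 3.1 Problem Setting and Assumptions

**Assumption 2 (Task diversity).** $\Sigma=U^*\Lambda U^{*\top}$, where $U^*\in\mathbb R^{d\times k}$ has orthonormal columns and $\kappa^{-1}I\preceq\Lambda\preceq I$.

The upper bound on $\Lambda$ only fixes the scale.

**Assumption 3 (Data).** The features $x_{ij}$ are independent and centered, have identity covariance, and satisfy $\mathbb E e^{\langle x_{ij},u\rangle}\le e^{K^2\|u\|^2}$ for all $u$. The labels are $y_{ij}=\langle x_{ij},\theta_i\rangle+\sigma\xi_{ij}$. The $\xi_{ij}$ satisfy the same conditions in dimension one and are independent of the features.

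The distributions may differ across tasks. For a failure probability $\beta\in(0,1/2]$, define
$$L=\max\Big\{30,\log\frac{\kappa dnm}{\beta}\Big\},\qquad \Gamma^2=\max\Big\{r,\ \sigma^2+\max_i\|\theta_i\|^2\Big\},\qquad \chi=\frac{r-k+1}{r}\,\beta^{\frac1{r-k+1}} .$$
The number $\chi$ measures the quality of a random start. It equals $\beta/k$ when $r=k$, and it is at least $\sqrt\beta/2$ when $r\ge2k$.

The step size, the number of rounds and the total time are
$$\eta=\frac{c_0}{\kappa L},\qquad T=4\Big\lceil\frac{C_0\kappa L}{4\eta}\Big\rceil=O(\kappa^2L^2),\qquad \tau=\eta T .\tag{1}$$

**Assumption 4 (Sample size).** At least one of the following holds:
$$\text{(a)}\quad \frac{nm}{n+d}\ge \frac{C_1k\,\Gamma^4\kappa^5L^5}{\chi^2};\qquad\qquad \text{(b)}\quad \kappa\le1+\frac1L\ \text{ and }\ \frac{nm}{n+d}\ge \frac{C_1\Gamma^4L^7}{\chi^2}.$$

We first choose $C_0$ large, then $c_0$ small, and finally $C_1$ large. These constants, and the unnamed constants $c,C$, depend only on $K$. The unnamed ones do not depend on $C_1$. Assumptions 2–4 are in force throughout this section.

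### 3.2 Main Algorithm

> **Algorithm 1: FedRep with a random start and full data reuse**
>
> 1. Draw $U_0$ uniformly from $\mathrm{St}$.
> 2. For $t=0,1,2,\dots$:
>    - Each task computes $v_i=v_i(U_t)$ from all of its samples.
>    - Form $D(U_t)=\frac1{nm}\sum_i X_i^\top(y_i-X_iU_tv_i)v_i^\top$.
>    - Let $U_{t+1}$ be an orthonormal basis for the columns of $U_t+\eta D(U_t)$.

The map $D$ is equivariant, so the choice of basis affects neither the column spaces nor the predictors. The normal equations give $U^\top D(U)=0$. We may therefore analyze the update
$$U^+=(U+\eta D)(I+\eta^2D^\top D)^{-1/2},\qquad D=D(U).\tag{2}$$

Consider the embeddings for which every task is well conditioned:
$$\mathcal U=\Big\{U\in\mathrm{St}:\ \big\|\tfrac1mU^\top X_i^\top X_iU-I\big\|\le\tfrac12\ \text{ for all } i\Big\}.$$
On this set, the sampling noise $E=D-G$ has a small Lipschitz constant.

**Lemma 5.** Let $\varepsilon=C\Gamma^2\sqrt{L(n+d)/(nm)}$. With probability at least $1-\beta/4$ over the data, $E$ is $\varepsilon$-Lipschitz on $\mathcal U$, and every $U\in\mathcal U$ satisfies
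$$\max\big\{\|E(U)\|_F^2,\ \mathcal E(U)-F(U)\big\}\le\varepsilon^2\big(\kappa F(U)+\sigma^2/\Gamma^2\big).$$

We next show that the iterates stay in $\mathcal U$. Deleting one task may change the trajectory substantially, but the instability is confined to the $k\times r$ matrices $U^{*\top}U_t$. Once these are supplied, the trajectory can be reconstructed without that task. They have a description of length $O(krTL)$, which is short enough for a union bound.

**Lemma 6.** With probability at least $1-\beta/2$, the conclusions of Lemma 5 hold and
$$\big\|\tfrac1mU_t^\top X_i^\top X_iU_t-I\big\|\le\tfrac14\qquad\text{for all } i\in[n],\ t\le T .$$

Together with the theorem of Section 4, these lemmas give our main result.

**Theorem 7.** With probability at least $1-\beta$, Algorithm 1 satisfies
$$\mathcal E(U_t)\le\exp\Big(-\frac{\eta t}{64\kappa}\Big)+C\kappa L\,\Gamma^2\sigma^2\Big(\frac1m+\frac d{nm}\Big)$$
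at $t=T$. If $\sigma=0$ or $r=k$, the bound holds simultaneously for all $t\ge T$.

At $t=T$, the first term is at most $(dnm)^{-C_0/64}$.

**Corollary 8.** Suppose that $\sigma=0$, $\kappa=O(1)$, $\max_i\|\theta_i\|^2=O(k)$, and $\beta$ is constant. With probability at least $1-\beta$, all predictors $U_tv_i(U_t)$ converge linearly to $\theta_i$, provided that $m\ge Ck^aL^7$ and $nm\ge Cdk^aL^7$. Here:

- $a=5$ if $r=k$;
- $a=3$ if $r=2k$;
- $a=2$ if $r=2k$ and $\kappa\le1+1/L$.

After rescaling, the last condition holds with high probability for independent standard Gaussian heads when $n\ge C(k+L)L^2$.

**Comparison with [CHMS21] and [NV23, Vas24]:** The sample requirement in [CHMS21] grows as $E_0^{-2}$, where $E_0$ is the squared cosine of the largest initial principal angle. A random start has $E_0=O(1/d)$, so that bound requires more data than solving each task separately. The results of [NV23, Vas24] use a spectral start and about $(n+d)k^2$ samples, with an additional cost that diverges as the target error tends to zero. Theorem 7 removes the initialization, the splitting and this cost. Its rank exponent matches theirs in the last case of Corollary 8 and is larger in the other two.

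## 4 The Power Method with Lipschitz Noise

This section involves no data. When $D=G$, update (2) is the population form of the Oja–Krasulina power iteration [Oja82]. We perturb it by a fixed function of the iterate.

**Definition 9.** Let $\mathcal U\subseteq\mathrm{St}$ be invariant. A map $E:\mathcal U\to\mathbb R^{d\times r}$ is **$\varepsilon$-admissible** if it is equivariant, $\varepsilon$-Lipschitz, and satisfies $U^\top E(U)=0$.

The Riemannian gradient of any function of the column space is admissible whenever it is $\varepsilon$-Lipschitz. The noise need not be random or centered.

**Theorem 10.** Let $\Sigma$ satisfy Assumption 2, let $L\ge\max\{30,\log(\kappa d/\beta)\}$, and define $\eta,T$ by (1). Let $E$ be $\varepsilon$-admissible on $\mathcal U$. For a sufficiently small constant $c_1$, suppose that
$$\text{(a)}\quad\varepsilon\le\frac{c_1\chi}{\sqrt k\,\kappa^{5/2}L^2}\qquad\text{or}\qquad\text{(b)}\quad\kappa\le1+\frac1L\ \text{ and }\ \varepsilon\le\frac{c_1\chi}{L^3}.$$
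Run (2) with $D=G+E$ from a uniformly random $U_0$. With probability at least $1-\beta/2$, every $t\in[T/2,T]$ with $U_0,\dots,U_{t-1}\in\mathcal U$ satisfies
$$\sigma_k^2(\Sigma^{1/2}U_t)\ge\frac1{8\kappa}.$$

At such an iterate, a further step from $U_t\in\mathcal U$ gives $F(U_{t+1})\le(1-\frac\eta{8\kappa})F(U_t)+\eta\|E(U_t)\|_F^2$, by Lemma 14 below.

The proof treats the overlaps $B_t=U^{*\top}U_t$ as an external input. The remaining dynamics are then stable, so the noise acting on $B_t$ concentrates over the choice of $U_0$. Its mean is an equivariant Lipschitz function of $B_0,\dots,B_t$. Reflecting in a unit vector $a$ shows that the mean noise on $B_ta$ is proportional to $\max_{s\le t}\|B_sa\|$. A direction with small overlap therefore receives correspondingly small noise, even after other directions have been learned.

## 5 Conclusion

FedRep learns a shared linear representation from a random start while reusing a dataset with few samples per task. Both parts of the analysis use the fact that only $kr$ coordinates of the iteration are unstable.

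Three questions remain. *(i) Dependence on the rank:* parameter counting requires only order $(n+d)k$ samples, and we do not reach this rate. *(ii) Constant step size:* our step is smaller than the customary one by a factor of order $\kappa L$. *(iii) Heterogeneous covariances:* our description of the population update uses isotropy of the features.

# Appendix

## A Technical Lemmas

**Lemma 11** ([Ver18, Theorems 2.8.1 and 4.6.1]). Let $z_1,\dots,z_N\in\mathbb R^p$ be independent, centered, isotropic and $O(K)$-sub-Gaussian.

1. For fixed unit vectors $u,w$ and fixed signs, the average of $\pm(\langle z_j,u\rangle\langle z_j,w\rangle-\langle u,w\rangle)$ exceeds $t$ in absolute value with probability at most $2e^{-cN\min\{t^2,t\}}$.
2. With probability at least $1-2e^{-s}$,
$$\Big\|\frac1N\sum_jz_jz_j^\top-I\Big\|\le C\Big(\sqrt{\frac{p+s}N}+\frac{p+s}N\Big).$$

**Lemma 12.** Let $U_0$ be uniform on $\mathrm{St}$.

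1. If $f:\mathrm{St}\to\mathbb R$ is $\ell$-Lipschitz and $s\ge1$, then $|f(U_0)-\mathbb Ef(U_0)|\le C\ell\sqrt{s/d}$ with probability at least $1-2e^{-s}$.
2. With probability at least $1-\beta/4$, we have $\sigma_k(\Sigma^{1/2}U_0)\ge\underline s:=c\chi\sqrt{r/(\kappa dL)}$.

*Proof.* Part 1 is concentration on $SO(d)$ [Mec19, Theorem 5.17], applied to the first $r<d$ columns.

For part 2, write $U_0=\Omega(\Omega^\top\Omega)^{-1/2}$ with $\Omega$ standard Gaussian. Then $\sigma_k(\Sigma^{1/2}U_0)\ge\sigma_k(U^{*\top}\Omega)/(\sqrt\kappa\|\Omega\|)$. With $p=r-k+1$,
$$\mathbb P\big[\sigma_k(U^{*\top}\Omega)\le tp/(e\sqrt r)\big]\le t^p .$$
This is [HMT11, Proposition A.3] for $k\ge2$, and it follows from bounding the Gaussian density for $k=1$. Take $t=(\beta/8)^{1/p}$, and use that $\|\Omega\|\le C\sqrt{dL}$ with probability at least $1-\beta/8$. ∎

**Lemma 13.** Let $f$ be equivariant and $\ell$-Lipschitz on an invariant set. Then $\|f(U)\|\le\ell\|U\|$, and $f$ has an equivariant $\ell$-Lipschitz extension to $\mathbb R^{d\times r}$.

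*Proof.* For a unit vector $a$, let $O=I-2aa^\top$. Then $2\|f(U)a\|=\|f(U)-f(UO)\|_F\le2\ell\|Ua\|$. For the second statement, take an $\ell$-Lipschitz extension $\tilde f$ by Kirszbraun's theorem, and average $\tilde f(UO)O^\top$ over a uniformly random orthogonal $O$. ∎

For $U\in\mathrm{St}$, write $U=U^*B+Z$, where $B=U^{*\top}U$, $Z=P_\perp U$ and $P_\perp=I-U^*U^{*\top}$. On the convex set $\mathbb B=\{B\in\mathbb R^{k\times r}:\|B\|\le1\}$, define
$$\begin{aligned}Q(B)&=B^\top\Lambda(I-BB^\top)\Lambda B,\\ \mathcal T(B)&=\big(B+\eta(I-BB^\top)\Lambda B\big)(I+\eta^2Q(B))^{-1/2},\\ \mathcal K(B)&=(I-\eta B^\top\Lambda B)(I+\eta^2Q(B))^{-1/2}.\end{aligned}$$
Since $0\preceq Q(B)\preceq I$, we have $\|\mathcal K(B)\|\le1$, and $\mathcal K$ is $C\eta$-Lipschitz. Also $\mathcal K(BO)=O^\top\mathcal K(B)O$.

**Lemma 14 (One round).** Let $E$ be $\varepsilon$-admissible on $\mathcal U$, with $\varepsilon\le1$ and $\eta\le1/4$. For $U\in\mathcal U$, let $U^+$ be the update (2) with $D=G+E$.

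1. $U^+=U^*\mathcal T(B)+Z\mathcal K(B)+\eta\Delta(U)$, where $\Delta$ is equivariant and $C\varepsilon$-Lipschitz.
2. $F(U^+)\le F(U)-\eta\|G(U)\|_F^2+\eta\|E(U)\|_F^2$.
3. With $s=\sigma_k(\Sigma^{1/2}U)$, we have $s^2F(U)\le\|G(U)\|_F^2\le F(U)$ and $s^2\ge1/\kappa-F(U)$.

*Proof.* (1) We have $G(U)=U^*\Lambda B-UB^\top\Lambda B$ and $G^\top G=Q(B)$. Thus the first two terms form the update with $E=0$.

Expand the inverse square root in (2) as a binomial series. Then $\eta\Delta$ is a sum of products of $U$, $\eta G$, $\eta E$ and their transposes, with coefficients bounded by one. Each product contains a factor $E$, and at most $2^j$ products have degree $j$ in $\eta$. The map $G$ is $4$-Lipschitz with $\|G\|\le1$, and $\|E\|\le\varepsilon$ by Lemma 13. A product of degree $j$ is therefore $4(j+1)\varepsilon\eta^j$-Lipschitz. Sum over $j\ge1$.

(2) Since $U^\top D=0$ and $0\preceq\Sigma\preceq I$,
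$$\operatorname{tr}(U^\top\Sigma U)+2\eta\langle G,D\rangle\le\operatorname{tr}\big((U+\eta D)^\top\Sigma(U+\eta D)\big)\le\operatorname{tr}(U^{+\top}\Sigma U^+)+\eta^2\|D\|_F^2 .$$
Now use $2\langle G,D\rangle=\|G\|_F^2+\|D\|_F^2-\|E\|_F^2$.

(3) Let $A=\Lambda^{1/2}B$. The matrix $\Lambda-AA^\top$ is positive semidefinite with trace $F(U)$, and $\|G\|_F^2=\operatorname{tr}\big((\Lambda-AA^\top)AA^\top\big)$. The claims follow because $AA^\top\preceq I$ has smallest eigenvalue $s^2$. ∎

Below, $\mathcal N$ is a $\rho$-net of $\mathbb B^{T+1}$ in the metric $\max_t\|B_t-B_t'\|_F$, where $\rho=c/(\tau\sqrt d)$ and $c$ is small. A volume bound gives $\log|\mathcal N|\le CkrTL$.

## B Missing Proofs for Section 3

We absorb the label noise into an extra coordinate. Regard $\mathbb R^d$ as a subspace of $\mathbb R^{d+1}$, with orthogonal projection $\Pi$ and unit normal $u_\circ$. Set
$$z_{ij}=x_{ij}+\xi_{ij}u_\circ,\qquad \bar\theta_i=\theta_i+\sigma u_\circ,\qquad S_i=\frac1m\sum_jz_{ij}z_{ij}^\top,\qquad N_i=S_i-I .$$
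With $v_i=v_i(U)$ and $e_i=\bar\theta_i-Uv_i$, we have
$$U^\top S_ie_i=0,\qquad D(U)=\frac1n\sum_i\Pi S_ie_iv_i^\top .$$

### B.1 The sampling noise

**Lemma 15.** Let $\omega=C\sqrt{L(n+d)/(nm)}$. With probability at least $1-\beta/4$:

- (a) For all $i$, we have $\|N_i\|\le C\big(\sqrt{(d+L)/m}+(d+L)/m\big)$ and $\|[U^*,u_\circ]^\top N_i[U^*,u_\circ]\|\le1/2$.
- (b) For all unit $u,w$, we have $\frac1n\sum_i|u^\top N_iw|\le\omega$.
- (c) For all unit $u,w$, we have $\frac1n\sum_i(u^\top N_iw)^2\,\mathbf 1[u^\top S_iu\le3/2]\le\omega^2$.

*Proof.* Part (a) follows from Lemma 11(2) and a union bound. In particular, $\|S_i\|\le Cd$.

The supremum in (b) is the maximum of $\|\frac1n\sum_i\pm N_i\|$ over all signs. Apply Lemma 11(1) to the $nm$ samples, with a union bound over the $2^n$ sign patterns and two $1/4$-nets of the sphere.

For (c), fix $u,w$ and let $Y_i=u^\top N_iw\,\mathbf 1[u^\top S_iu\le2]$. We claim that $\mathbb P[|Y_i|>t]\le2e^{-cmt^2}$ for all $t$. For $t\le4$ this is Lemma 11(1). For $t>4$, Cauchy–Schwarz shows that $|Y_i|>t$ forces $w^\top S_iw\ge(t-1)^2/2\ge1+t^2/5$, and the same lemma applies.

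Hence $\mathbb Ee^{cmY_i^2}\le2$. By independence, $\sum_iY_i^2\le C(n+s)/m$ with probability at least $1-e^{-s}$. Take $s=CdL$ and a union bound over $u,w$ in a net of radius $c/(dm)$. By (a), passing to the net changes each bilinear form by at most $1/m$, which proves (c). ∎

**Proof of Lemma 5.** We use only properties (a)–(c). Put $\varepsilon_1=\Gamma^2\omega\le1$. For a family of vectors, write $\|a_i\|_{\rm av}=(\frac1n\sum_i\|a_i\|^2)^{1/2}$. Since $\Sigma\preceq I$,
$$\Big\|\frac1n\sum_i\theta_ia_i^\top\Big\|_F\le\|a_i\|_{\rm av},\qquad\|M^\top\theta_i\|_{\rm av}\le\|M\|_F .$$

Let $U\in\mathcal U$. Least squares is an orthogonal projection, so both $\|S_i^{1/2}Uv_i\|$ and $\|S_i^{1/2}e_i\|$ are at most $\|S_i^{1/2}\bar\theta_i\|\le\sqrt{3/2}\,\Gamma$. In particular, $\|v_i\|\le2\Gamma$.

**Claim 1.** For every matrix $M$, all vectors $c_i$ with $\|c_i\|\le3\Gamma$, and all $a_i\in\mathbb R^r$,
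$$\|U^\top N_iMc_i\|_{\rm av}+\|M^\top N_ie_i\|_{\rm av}\le C\varepsilon_1\|M\|_F,\tag{3}$$
$$\Big\|\frac1n\sum_iN_i(Mc_i+Ua_i)v_i^\top\Big\|_F\le C\varepsilon_1\big(\|M\|_F+\|a_i\|_{\rm av}\big).\tag{4}$$

The matrix $\Phi=[U^*,u_\circ,U]$ has at most $3r$ columns. Each is a unit vector satisfying the condition in (c) for all $i$. Applying (c) to each pair of columns gives
$$\frac1n\sum_i\|\Phi^\top N_iM\|_F^2\le3r\omega^2\|M\|_F^2 .$$
The vector $e_i$ is $\Phi$ times a vector of norm at most $3\Gamma$, and $r\le\Gamma^2$. This proves (3).

For (4), take the inner product with a matrix $Y$ of unit Frobenius norm. By (3), the part containing $a_i$ is at most $\|U^\top N_iYv_i\|_{\rm av}\|a_i\|_{\rm av}\le C\varepsilon_1\|a_i\|_{\rm av}$.

For the other part, we use the Gaussian identity $v=\sqrt{\pi/2}\,\|v\|\,\mathbb E[g\operatorname{sign}\langle g,v\rangle]$, familiar from proofs of Grothendieck's inequality. Apply it to $v_i$ and $c_i$ with independent standard Gaussian vectors $g,g'$. By (b),
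$$\frac1n\sum_i|(Yv_i)^\top N_iMc_i|\le C\Gamma^2\,\mathbb E\,\frac1n\sum_i|(Yg)^\top N_iMg'|\le C\Gamma^2\omega\|M\|_F .$$
This proves Claim 1.

Let $w_i=U^\top N_ie_i$. The normal equations say that $v_i=U^\top\theta_i+w_i$. Substituting into $D$ gives
$$E(U)=(I-UU^\top)J(U),\qquad J(U)=\frac1n\sum_i\big(\theta_iw_i^\top+\Pi N_ie_iv_i^\top\big).$$

**Claim 2.** $E$ is $C\varepsilon_1$-Lipschitz on $\mathcal U$.

Let $U'\in\mathcal U$, mark its quantities with primes, and put $H=U-U'$. Then
$$e_i'-e_i=Mc_i+U(w_i-w_i'),\qquad M=[H,\ UH^\top U^*],\qquad c_i=(v_i',\ U^{*\top}\theta_i).$$
Since $w_i-w_i'=H^\top N_ie_i'+U^\top N_i(e_i-e_i')$, it follows that
$$U^\top S_iU(w_i-w_i')=H^\top N_ie_i'-U^\top N_iMc_i .$$
Using $U^\top S_iU\succeq I/2$ and (3), at both $U$ and $U'$, we obtain
$$\|w_i-w_i'\|_{\rm av}\le C\varepsilon_1\|H\|_F,\qquad\|v_i-v_i'\|_{\rm av}\le C\|H\|_F .$$
Now
$$J(U)-J(U')=\frac1n\sum_i\Big(\theta_i(w_i-w_i')^\top+\Pi N_i(e_i-e_i')v_i^\top+\Pi N_ie_i'(v_i-v_i')^\top\Big).$$
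Each of the three averages has Frobenius norm at most $C\varepsilon_1\|H\|_F$. The first follows from the bound on $w_i-w_i'$, and the second from (4). The inner product of the third with a unit $Y$ is at most $\|Y^\top N_ie_i'\|_{\rm av}\|v_i-v_i'\|_{\rm av}$, to which (3) applies.

Thus $J$ is $C\varepsilon_1$-Lipschitz. It is equivariant, so $\|J\|\le C\varepsilon_1$ by Lemma 13. Claim 2 follows.

For the size bounds, write $e_i=Mc_i-Uw_i$, now with
$$M=\big[(I-UU^\top)U^*,\ (\sigma/\Gamma)u_\circ\big],\qquad c_i=(U^{*\top}\theta_i,\ \Gamma).$$
Here $\|M\|_F^2\le\kappa F(U)+\sigma^2/\Gamma^2$ and $U^\top S_iUw_i=U^\top N_iMc_i$. By (3) and (4), both $\|w_i\|_{\rm av}$ and $\|J(U)\|_F$ are at most $C\varepsilon_1\|M\|_F$. The identity $\mathcal E(U)=F(U)+\|w_i\|_{\rm av}^2$ completes the proof. ∎

### B.2 Conditioning along the trajectory

**Proof of Lemma 6.** If $m\ge Cd$ for a large $C$, Lemma 15(a) gives $\|N_i\|\le1/4$ and there is nothing more to prove. We may therefore assume $m\le Cd$. On the event of Lemma 15, we then have $\max\{1,\|S_i\|\}\le Cd/m$.

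Define $\mathcal U^{(i)}\supseteq\mathcal U$, $D^{(i)}$ and $\Delta^{(i)}$ by replacing $S_i$ with $I$. This replacement preserves (a)–(c). On the event of Lemma 15, the proof of Lemma 5 and Lemma 14 therefore show that $\Delta^{(i)}$ is $C\varepsilon$-Lipschitz on $\mathcal U^{(i)}$.

For $U\in\mathcal U$, we have $\|S_ie_i\|\le\|S_i\|^{1/2}\|S_i^{1/2}e_i\|\le C\Gamma\sqrt{d/m}$. Since (2) is $C\eta$-Lipschitz in $D$,
$$\|\Delta(U)-\Delta^{(i)}(U)\|_F\le C\|D(U)-D^{(i)}(U)\|_F\le\delta:=\frac{C\Gamma^2}{n}\sqrt{\frac dm}.\tag{5}$$

For each $i$ and each path $(\hat B_t)\in\mathcal N$, define
$$\hat Z_0=P_\perp U_0,\qquad\hat U_t=U^*\hat B_t+\hat Z_t,\qquad\hat Z_{t+1}=\hat Z_t\mathcal K(\hat B_t)+\eta P_\perp\Delta^{(i)}(\tilde U_t).$$
Here $\tilde U_t$ is a measurably chosen nearest point to $\hat U_t$ in the compact set $\mathcal U^{(i)}$. The last term is omitted if that set is empty.

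These sequences are independent of task $i$. Assumption 4 gives $m\ge CkrTL$. By Lemma 11(2) and a union bound over tasks, rounds and paths, with probability at least $1-\beta/4$,
$$|u^\top N_iu|\le\|u\|^2/20\quad\text{for all }u\text{ in the column space of each }\hat U_t\text{ built for task }i.\tag{6}$$

Assume (6) and the event of Lemma 15. Choose a path in $\mathcal N$ within $\rho$ of the true overlaps $(B_t)$. We argue by induction on $t$, so suppose that $U_0,\dots,U_{t-1}\in\mathcal U$, and fix $i$.

Let $\gamma_s=\|Z_s-\hat Z_s\|_F$, so that $\gamma_0=0$. For $s<t$ we have $U_s\in\mathcal U^{(i)}$, which gives $\|U_s-\tilde U_s\|_F\le2(\rho+\gamma_s)$. Lemma 14(1) and (5) imply
$$\gamma_{s+1}\le(1+C\eta\varepsilon)\gamma_s+C\eta\rho+\eta\delta .$$
Since $\varepsilon\tau\le c$, we get $\|U_t-\hat U_t\|_F\le C\tau(\rho+\delta)$. Consequently,
$$\max\{1,\|S_i\|\}^{1/2}\,\|U_t-\hat U_t\|_F\le C\tau\Big(\rho\sqrt{\frac dm}+\frac{\Gamma^2d}{nm}\Big)\le\frac1{100}.$$
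Together with (6), this shows that $0.95\le\|S_i^{1/2}U_ta\|\le1.05$ for all unit $a$. As $i$ was arbitrary, the claimed bound holds at time $t$, and $U_t\in\mathcal U$. ∎

### B.3 The main theorem

**Proof of Theorem 7.** Condition on data satisfying Lemma 15. Then $E$ is a fixed $\varepsilon$-admissible map, and Assumption 4 implies the corresponding hypothesis of Theorem 10. With probability at least $1-\beta$, the conclusions of Lemma 15, Lemma 6 and Theorem 10 all hold.

Write $F_t=F(U_t)$. For $T/2\le t<T$, Lemmas 5 and 14 give
$$F_{t+1}\le\Big(1-\frac\eta{8\kappa}+\eta\varepsilon^2\kappa\Big)F_t+\frac{\eta\varepsilon^2\sigma^2}{\Gamma^2}.$$
Since $\varepsilon\kappa\le1/4$,
$$F_t\le k\exp\Big(-\frac{\eta(t-T/2)}{16\kappa}\Big)+\frac{16\kappa\varepsilon^2\sigma^2}{\Gamma^2}.\tag{7}$$
Lemma 5 gives $\mathcal E(U_t)\le2F_t+\varepsilon^2\sigma^2/\Gamma^2$. Because $2k\le e^L$, this proves the bound at $t=T$.

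For $t\ge3T/4$, the right side of (7) is at most $c/\kappa^2$, where $c$ can be made arbitrarily small through $C_0$ and $C_1$. By Lemma 14(3), the bound $\sigma_k^2(\Sigma^{1/2}U_t)\ge1/(8\kappa)$ and inequality (7) therefore persist beyond $T$ while the iterates remain in $\mathcal U$. It remains to show that they never leave.

Write $D_t=D(U_t)$. We claim that, before any exit,
$$\|D_t\|_F\le2\exp\big(-\eta t/(128\kappa)\big)\qquad\text{for }t\ge T.\tag{8}$$
If $\sigma=0$, this follows from (7) and $\|D_t\|_F\le2\sqrt{F_t}$.

Suppose that $r=k$ and $t\ge3T/4$. Then $U_t^\top\Sigma U_t\succeq I/(8\kappa)$. Also $\|\Sigma D_t\|_F\le\sqrt{F_t}\|D_t\|_F$, because $U_t^\top D_t=0$. From (2), $\|U_{t+1}-U_t-\eta D_t\|_F\le C\eta^2\|D_t\|_F$. Expand the cubic polynomial $G$ and use the Lipschitz bound on $E$. This gives
$$\big\|D_{t+1}-D_t(I-\eta U_t^\top\Sigma U_t)\big\|_F\le C\eta\big(\sqrt{F_t}+\varepsilon+\eta\big)\|D_t\|_F$$
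with an absolute constant $C$. Hence $\|D_{t+1}\|_F\le(1-\frac\eta{16\kappa})\|D_t\|_F$. As $\|D_{3T/4}\|_F\le2\sqrt k$, inequality (8) follows.

Each step moves the iterate by at most $2\eta\|D_t\|_F$. By (8), the total movement after time $T$, including a first exit step, is at most $C\kappa e^{-C_0L/128}$. Since $\|S_i\|\le Cd$, this changes each $U_t^\top S_iU_t$ by less than $1/4$ when $C_0$ is large. Lemma 6 at time $T$ then rules out an exit. ∎

Corollary 8 follows by substituting $\Gamma^2=O(k)$ and the values of $\chi$ into Assumption 4.

## C Missing Proofs for Section 4

By Lemma 13, extend the map $\Delta$ of Lemma 14 to an equivariant $C\varepsilon$-Lipschitz map on $\mathbb R^{d\times r}$. The extension satisfies $\|\Delta(U)\|\le C\varepsilon\|U\|$.

For an arbitrary path $\mathbf B=(B_0,\dots,B_T)\in\mathbb B^{T+1}$ and any $U_0\in\mathrm{St}$, define
$$\begin{aligned}Z_0&=P_\perp U_0,\\ Z_{t+1}&=Z_t\mathcal K(B_t)+\eta P_\perp\Delta(U^*B_t+Z_t),\\ f_t(\mathbf B,U_0)&=U^{*\top}\Delta(U^*B_t+Z_t).\end{aligned}$$
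The path need not be related to $U_0$, and $f_t$ depends on it only through $B_0,\dots,B_t$. If $\mathbf B$ consists of the true overlaps, Lemma 14(1) shows that this recursion reproduces the iterates while they remain in $\mathcal U$. In that case
$$B_{t+1}=\mathcal T(B_t)+\eta f_t(\mathbf B,U_0).\tag{9}$$

**Claim 1.** For $t\le T$,
$$\|f_t(\mathbf B,U_0)-f_t(\mathbf B',U_0')\|_F\le C\varepsilon\Big(\|U_0-U_0'\|_F+\tau\max_{s\le t}\|B_s-B_s'\|_F\Big).$$

*Proof.* Under either hypothesis, $\varepsilon\tau$ is at most a small constant. The inequality $\|Z_{t+1}\|\le\|Z_t\|+C\eta\varepsilon(1+\|Z_t\|)$ then gives $\|Z_t\|\le2$. Since $\|\mathcal K\|\le1$ and $\mathcal K$ is $C\eta$-Lipschitz,
$$\|Z_{t+1}-Z_{t+1}'\|_F\le(1+C\eta\varepsilon)\|Z_t-Z_t'\|_F+C\eta\|B_t-B_t'\|_F .$$
Iterate this inequality and apply the Lipschitz bound on $\Delta$. ∎

Along the true trajectory, put $A_t=\Lambda^{1/2}B_t$ and $s_t=\sigma_k(A_t)$. Let $s_*=(8\kappa)^{-1/2}$. We work on the event $s_0\ge\underline s$ of Lemma 12(2), and we may assume $\underline s\le s_*$. All statements below concern steps taken from points of $\mathcal U$, before any exit.

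We record two deterministic facts. First, $Q(B_t)=A_t^\top(\Lambda-A_tA_t^\top)A_t$, so $\|Q(B_t)a\|\le\|A_ta\|$. Thus (9) gives, for every vector $a$,
$$\big\|A_{t+1}a-\big(I+\eta(\Lambda-A_tA_t^\top)\big)A_ta\big\|\le\eta^2\|A_ta\|+\eta\|f_ta\|.\tag{10}$$

Second, suppose that $s_t>0$. Let $a$ be a unit vector in the $k$-dimensional row space of $A_t$, and put $x=(I-\eta A_tA_t^\top)A_ta$. The function $s(1-\eta s^2)$ is increasing on $[0,1]$, so
$$\|x\|\ge s_t(1-\eta s_t^2),\qquad\|A_ta\|\le2\|x\|.\tag{11}$$
Using $I+\eta(\Lambda-A_tA_t^\top)=(I+\eta\Lambda)(I-\eta A_tA_t^\top)+\eta^2\Lambda A_tA_t^\top$ in (10), we obtain
$$\|A_{t+1}a\|\ge\big(1+\eta/\kappa-4\eta^2\big)\|x\|-\eta\|f_ta\|.\tag{12}$$

### C.1 Proof of Theorem 10 under hypothesis (a)

**Claim 2.** Let $\zeta=C\varepsilon\sqrt{krTL/d}$. With probability at least $1-\beta/4$, simultaneously for all paths $\mathbf B$, all $t\le T$ and all unit $a$,
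$$\|f_t(\mathbf B,U_0)a\|\le C\varepsilon\tau\max_{s\le t}\|B_sa\|+\zeta .$$

*Proof.* For a fixed path, let $h_t(\mathbf B)=\mathbb E_{U_0}f_t(\mathbf B,U_0)$. The recursion gives $f_t(\mathbf BO,U_0O)=f_t(\mathbf B,U_0)O$. Since $U_0O$ and $U_0$ have the same law, $h_t(\mathbf BO)=h_t(\mathbf B)O$.

Take $O=I-2aa^\top$. By Claim 1,
$$2\|h_t(\mathbf B)a\|=\|h_t(\mathbf B)-h_t(\mathbf BO)\|_F\le2C\varepsilon\tau\max_{s\le t}\|B_sa\| .$$

It remains to bound $\|f_t-h_t\|$. For a fixed path and unit vectors $a,b$, the function $b^\top f_t(\mathbf B,\cdot)a$ is $C\varepsilon$-Lipschitz. Apply Lemma 12(1) with $s=CkrTL$. Take a union bound over $t$, over $\mathcal N$, and over $1/4$-nets for $a$ and $b$. By Claim 1, passing from $\mathcal N$ to all paths costs at most $C\varepsilon\tau\rho\le C\varepsilon/\sqrt d$. Hence $\|f_t-h_t\|\le\zeta$ uniformly. ∎

Because Claim 2 is uniform, it applies to the true overlaps, although they depend on $U_0$. Put $\nu=\eta+C\varepsilon\tau\sqrt\kappa$. By (1) and hypothesis (a), for sufficiently small $c_0$ and $c_1$,
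$$\nu\tau\le\frac12,\qquad\nu\le\frac1{32\kappa},\qquad\frac{\zeta}{\underline s}\le\frac{C\varepsilon\sqrt k\,\kappa^{3/2}L^2}{\chi}\le\frac1{16\kappa}.\tag{13}$$

**Claim 3.** Along the true trajectory, $\|f_ta\|\le2\nu\|A_ta\|+2\zeta$ for every unit $a$.

*Proof.* Let $\mu=\max_{s\le t}\|A_sa\|$. We have $\|B_sa\|\le\sqrt\kappa\|A_sa\|$ and $\Lambda-A_sA_s^\top\succeq0$. Thus (10) and Claim 2 give
$$\|A_{s+1}a\|\ge\|A_sa\|-\eta\nu\mu-\eta\zeta\qquad\text{for }s<t .$$
Summing from the index that attains $\mu$ yields $\mu\le\|A_ta\|+\tau\nu\mu+\tau\zeta$. Hence $\mu\le2\|A_ta\|+2\tau\zeta$. Claim 2 gives $\|f_ta\|\le\nu\mu+\zeta$, and (13) finishes the proof. ∎

Suppose that $s_t\ge\underline s$, and take $a$ and $x$ as in (11). Then $\|A_ta\|\ge\underline s$, so Claim 3 gives $\|f_ta\|\le4(\nu+\zeta/\underline s)\|x\|$. Substitute this into (12) and use (13), together with $\eta\le\nu$. By the variational formula for $\sigma_k$,
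$$s_{t+1}\ge\Big(1+\frac\eta{2\kappa}\Big)s_t(1-\eta s_t^2)\ge\Big(1+\frac\eta{4\kappa}\Big)\min\{s_t,s_*\}.$$
Induction gives $s_t\ge\min\{s_*,\ \underline s(1+\frac\eta{4\kappa})^t\}$. Since $\log(1/\underline s)=O(L)$, we have $s_t\ge s_*$ for $t\ge T/2$ when $C_0$ is large. The two failure probabilities sum to $\beta/2$. ∎

### C.2 Proof of Theorem 10 under hypothesis (b)

Here all signal directions grow at nearly the same rate, so we can avoid the union bound over paths. For every $U_0$, define a path $\mathbf B(U_0)$ by $B_0=U^{*\top}U_0$ and (9), projecting onto $\mathbb B$ after each step. This path agrees with the true overlaps until an exit from $\mathcal U$. Let $g_t(U_0)=f_t(\mathbf B(U_0),U_0)$.

The map $B\mapsto BB^\top B$ is the gradient of a convex function whose Hessian is at most $3I$ on $\mathbb B$. Therefore $B\mapsto(1+\eta)B-\eta BB^\top B$ is $(1+\eta)$-Lipschitz. Since $\|\Lambda-I\|\le1/L$ and $\eta\le1/L$, the map $\mathcal T$ differs from it by a $C\eta/L$-Lipschitz map.

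The projection is $1$-Lipschitz, and $\varepsilon\tau\le1/L$. Claim 1 and induction show that $U_0\mapsto B_t$ has Lipschitz constant at most
$$(1+\eta+C\eta/L)^t\le C(1+\eta)^t\qquad\text{for }t\le T .$$
Thus $g_t$ is $C\varepsilon\tau(1+\eta)^t$-Lipschitz. It is odd by equivariance, so its mean is zero.

Apply Lemma 12(1), with a union bound over $t$ and over nets of the unit spheres in $\mathbb R^k$ and $\mathbb R^r$. With probability at least $1-\beta/4$, for all $t\le T$,
$$\|g_t\|\le C\varepsilon\tau(1+\eta)^t\sqrt{\frac{rL}d}\le\frac{C\varepsilon L^2}{\chi}\,\underline s\,(1+\eta)^t .\tag{14}$$
We also have $\|g_t\|\le C\varepsilon$. From (11), (12) and $4\eta\le1/L$,
$$s_{t+1}\ge(1+\eta-2\eta/L)\,s_t(1-\eta s_t^2)-\eta\|g_t\| .\tag{15}$$

Define $\ell_0=\underline s$ and
$$\ell_{t+1}=\begin{cases}(1+\eta-5\eta/L)\,\ell_t&\text{if }\ell_t\le L^{-1/2},\\ \min\{s_*,\ (1+\eta/4)\,\ell_t\}&\text{otherwise.}\end{cases}$$
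In the first case, $\ell_t\ge c\,\underline s(1+\eta)^t$, so (14) and hypothesis (b) give $\|g_t\|\le\ell_t/L$. In the second case, the same bound follows from $C\varepsilon\le L^{-3/2}$.

Substituting into (15) shows by induction that $s_t\ge\ell_t$. Since $L\ge30$, the sequence $\ell_t$ grows by a factor of at least $1+\eta/4$ per round until it reaches $s_*$. Hence $s_t\ge s_*$ for $t\ge T/2$. ∎
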